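\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathbb X}
\newcommand{\one}{\mathbf 1}
\newcommand{\cnn}{\mathbf{CNN}}
\newcommand{\eqcnn}{\mathbf{eqCNN}}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\gl}{\mathfrak g}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Sch}{Sch}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\Stop}{Stop}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

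\begin{document}

\title[One channel suffices]{One Channel Suffices for Universal Approximation by Deep Fully Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider deep fully convolutional networks with periodic boundary condition, scalar biases and no residual connections. We prove that with a single channel in each layer, ReLU networks approximate all shift invariant functions and all shift equivariant mappings in $L^p$ on compact sets. Kernels of size 3 along one axis and size 2 along the others are enough. This lowers the channel number in a theorem of Li, Lin and Shen from two to one, and disproves their assertion that two channels are necessary. For leaky ReLU, ELU and every non-affine $C^3$ activation, including sigmoid and tanh, we prove that one channel and kernel size 2 suffice. For these activations neither parameter can be reduced.
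\end{abstract}
\maketitle

\section{Introduction}

A fully convolutional neural network (FCNN) \cite{long} alternates convolutions with a coordinatewise activation. Under the periodic boundary condition, every layer commutes with translations of the pixel grid. The network is then \emph{shift equivariant}, and it becomes \emph{shift invariant} when a pooling operation is appended. A basic question is how small the layers can be if depth alone is to deliver the universal approximation property (UAP) among functions with this symmetry.

Li, Lin and Shen \cite{lls} studied this question by the dynamical systems approach of \cite{lls-jems,lls-inv}. With kernel size 2, they obtained the $L^p$ UAP for residual networks with one channel and for non-residual ReLU networks with two channels. Their main theorem also asserts that a non-residual ReLU network with one channel is not universal, even with full-size kernels and an added output constant. They asked whether non-residual networks with sigmoid or tanh activation are universal at fixed width and limited kernel size.

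There is a natural reason to expect one ReLU channel to fail. The hidden state has exactly the dimension of the input, so there is no room for a copy of the data. A ReLU that acts nonlinearly destroys a dimension on part of the domain. Moreover, because of weight sharing, the kernel that selects this part also dictates which direction is destroyed. We show that the loss can nevertheless be made harmless. Outside a set of small measure, a network can record the mean of its input in the fine digits of the remaining $n-1$ coordinates, where $n$ is the number of pixels. The mean is then free to serve as working memory.

In summary, our results are as follows. First, non-residual ReLU networks with one channel and kernel size $(3,2,\dots,2)$ have the shift invariant UAP. Hence the channel lower bound of \cite{lls} is false, and Section~\ref{sec:gap} locates the error in its proof. Second, for a class of activations containing leaky ReLU and all smooth non-affine functions, the UAP holds at any number of channels if and only if the kernel size is at least 2 along each axis. This answers the question on sigmoid and tanh with the smallest possible layers. Both results hold for equivariant mappings as well. The case of one ReLU channel with kernel size 2 is not decided here.

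\section{Formulation and main results}

Let $\X$ be the space of real tensors indexed by $\Z_{n_1}\times\dots\times\Z_{n_d}$, with the maximum norm $|\cdot|$. Unless stated otherwise, we assume
\[
n_1\ge3,\qquad n_2,\dots,n_d\ge2 .
\]
Shifts and convolutions are given by $[T_kx]_i=[x]_{i+k}$ and $w\ast x=\sum_k[w]_kT_kx$. A kernel $w$ has \emph{size at most} $\ell=(\ell_1,\dots,\ell_d)$ if it is supported on the indices with $0\le k_\nu<\ell_\nu$ for all $\nu$. Sizes are compared entrywise, and $\mathbf 2=(2,\dots,2)$. We write $\one$ for the tensor of ones and let scalar functions act on tensors coordinatewise.

Fix a continuous activation $\sigma:\R\to\R$. As in \cite{lls}, a layer with $r$ channels and kernel size $\ell$ is a mapping
\[
x\mapsto\sum_{i=1}^rv_i\,\sigma(w_i\ast x+b_i\one),\qquad v_i,b_i\in\R,\quad w_i\text{ of size at most }\ell .
\]
Let $\eqcnn_{r,\ell}$ consist of the finite compositions of such layers, and put
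\[
\cnn_{r,\ell}=\{g\circ\varphi:\varphi\in\eqcnn_{r,\ell}\}.
\]
Here the pooling operation $g:\X\to\R$ is fixed, Lipschitz and permutation invariant, and for some $\kappa\neq0$
\begin{equation}\label{eq:pool}
g(x+t\one)=g(x)+\kappa t\qquad(x\in\X,\ t\in\R).
\end{equation}
Summation, averaging and the maximum all qualify. The notation $+\R$ means that one scalar constant may be added to the output. The negative result of \cite{lls} is stated with this constant. It cannot be omitted for one ReLU channel, whose output has a fixed sign. When $r\ge2$, a spare channel in the last layer can supply it.

\begin{definition}[Shift Invariant UAP]
A function $F:\X\to\R$ is shift invariant if $F\circ T_k=F$ for all $k$. A family of such functions has the shift invariant UAP if, for all compact $K\subset\X$ and $p\in[1,\infty)$, its closure in $L^p(K)$ contains every continuous shift invariant function.
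\end{definition}

Invariant $L^p$ targets are then covered too, by density and averaging over shifts. Our conditions on $\sigma$ concern a single point. A \emph{corner} is a point where both one-sided derivatives exist, are finite, and differ. The Schwarzian derivative is $\Sch\sigma=\sigma'''/\sigma'-\frac32(\sigma''/\sigma')^2$.

\begin{definition}[Admissible Activation]
We call $\sigma$ \emph{strongly admissible} if either
\begin{itemize}
\item[-] it is $C^3$ near a point where $\sigma'\ne0$ and $\Sch\sigma<0$, or
\item[-] it has a corner whose one-sided derivatives have positive product.
\end{itemize}
We call $\sigma$ \emph{admissible} if it is strongly admissible or has a corner.
\end{definition}

\begin{remark}
ReLU is admissible. Leaky ReLU and ELU are strongly admissible, and so is \emph{every non-affine} $\sigma\in C^3(\R)$. To see the last claim, take a maximal open interval on which $\sigma'\ne0$. There $v=|\sigma'|^{-1/2}$ satisfies $v''=-\frac12v\Sch\sigma$. If $\Sch\sigma\ge0$ throughout, then $v$ is concave and cannot tend to $+\infty$ at a finite endpoint. So the interval is $\R$, the positive concave function $v$ is constant, and $\sigma$ is affine.
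\end{remark}

\begin{theorem}[Universal Approximation with One Channel]\label{thm:main}\leavevmode
\begin{enumerate}
\item If $\sigma$ is ReLU, or any admissible activation, then $\cnn_{1,\ell}+\R$ has the shift invariant UAP for $\ell\ge(3,2,\dots,2)$.
\item If $\sigma$ is strongly admissible, then $\cnn_{1,\ell}+\R$ has the shift invariant UAP for $\ell\ge\mathbf2$.
\item If some $\ell_\nu=1$, then $\cnn_{r,\ell}+\R$ fails to have it, for every $r$ and $\sigma$.
\end{enumerate}
\end{theorem}

Part (3) is the kernel size obstruction of \cite{lls}. We include it because, together with (2), it determines all universal pairs $(r,\ell)$ for strongly admissible activations.

\subsection{Comparison with previous work}
The closest result is \cite[Theorem 2.1]{lls}, described above. Its two-channel requirement continues to be quoted as sharp, for instance in \cite{stier}. Other universality theorems that we know for related non-residual architectures use at least one resource that is absent here.
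\begin{itemize}
\item[-] \emph{Many channels.} The equivariant constructions of \cite{yarotsky,pv} allow additional channels to hold intermediate values.
\item[-] \emph{Zero padding.} Hwang and Kang \cite{hk} treat deep narrow networks with $c_x+c_y+2$ channels, where $c_x,c_y$ count the input and output channels. Cai and Tai \cite{ct} treat flows with no additional channels, a shared bias and kernel size 3. In both works the boundary breaks the shift symmetry.
\item[-] \emph{Dense weights.} On compact domains, width $\max\{d_x,d_y,2\}$ suffices for $L^p$ approximation of maps $\R^{d_x}\to\R^{d_y}$ with leaky ReLU \cite{cai} and ReLU \cite{kmp}; see \cite{shin} for further activations. The ReLU proof in \cite{kmp} projects onto one half-space at a time, in a freely chosen direction. A one-channel convolution offers no such choice, and it acts on all shifts of the half-space at once.
\end{itemize}

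We use several known ideas. The division into an encoder and a decoder follows \cite{park,kmp}, and the view of a narrow ReLU layer as an oblique projection is taken from \cite{kmp}. Collapsing small cells and then matching finitely many points is the scheme of \cite{lls-jems,lls}. Factoring a long filter into short ones is from \cite{zhou}. Lie brackets of polynomial fields, including quadratic Taylor terms of the nonlinearity, are used in \cite{clt,ct}. Our encoder is close in spirit to Katok's example \cite{milnor}, in which a set of full measure meets each curve of a foliation at most once. The new ingredients are the conditional stop of Lemma~\ref{lem:stop}, the encoder and the local moves built from it, and the bracket computation of Lemma~\ref{lem:lie}.

\subsection{Universal approximation for equivariant networks}
A mapping $F:\X\to\X$ is shift equivariant if it commutes with every $T_k$. The shift equivariant UAP is defined as before, with such mappings in place of invariant functions.

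\begin{theorem}\label{thm:eq}
All three parts of Theorem~\ref{thm:main} hold with $\eqcnn$ in place of $\cnn$ and the shift equivariant UAP in place of the shift invariant UAP.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1) and (2), given Theorem~\ref{thm:eq}(1) and (2)]
Let $F$ be continuous and invariant. The mapping $\widetilde F=\kappa^{-1}(F-g(0))\one$ is equivariant, and $g\circ\widetilde F=F$ by \eqref{eq:pool}. If $\varphi+b\one$ approximates $\widetilde F$ in $L^p(K)$, then $g\circ\varphi+\kappa b$ approximates $F$, because $g$ is Lipschitz.
\end{proof}

\subsection{The approach through convergence in measure}
Our constructions pass through discontinuous mappings, so we work with convergence in measure. Let $\Ecal$ be a family of continuous mappings $\X\to\X$ that is closed under composition. For a finite Borel measure $\mu$, let $\cl_\mu\Ecal$ be the set of Borel mappings that are limits in $\mu$-measure of members of $\Ecal$. Write $\Phi_\#\mu$ for the image of $\mu$ under $\Phi$.

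\begin{lemma}\label{lem:closure}
The set $\cl_\mu\Ecal$ is closed under limits in $\mu$-measure, and hence under pointwise limits of sequences. If $\Phi\in\cl_\mu\Ecal$ and $\Psi\in\cl_{\Phi_\#\mu}\Ecal$, then $\Psi\circ\Phi\in\cl_\mu\Ecal$.
\end{lemma}
\begin{proof}
The first claim holds because convergence in measure is metrizable. For the second, take $\varphi_j\to\Phi$ in $\mu$-measure and $\psi_k\to\Psi$ in $\Phi_\#\mu$-measure, with $\varphi_j,\psi_k\in\Ecal$. By continuity $\psi_k\circ\varphi_j\to\psi_k\circ\Phi$ in $\mu$-measure for each $k$. Also $\psi_k\circ\Phi\to\Psi\circ\Phi$ in $\mu$-measure.
\end{proof}

The heart of the paper is the following statement on one-dimensional signals with unrestricted kernels.

\begin{theorem}\label{thm:core}
Let $d=1$ and $n=n_1\ge3$. Let $\Ncal$ consist of the finite compositions of $\relu$ and the mappings $x\mapsto w\ast x+b\one$ with $w\in\X$, $b\in\R$. If $\mu$ is Lebesgue measure on a compact set, then $\cl_\mu\Ncal$ contains every continuous shift equivariant mapping.
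\end{theorem}

The proof has three stages. We first show that a network can halt the computation on selected inputs, by sending their mean far away. We then use this to encode almost all of the domain into the hyperplane of mean zero. Finally we approximate arbitrary equivariant mappings defined on that hyperplane. Small kernels, other activations and $d>1$ are treated afterwards.

\section{Sufficiency Results}

In Sections~\ref{sec:stop}--\ref{sec:core} we take $d=1$ and $n=n_1$. We regard $\X=\R^n$ as a commutative algebra with product $[xy]_i=\sum_j[x]_j[y]_{i-j}$ and unit $e_0=(1,0,\dots,0)$. Its multiplication operators are exactly the convolutions. Put
\[
J=\tfrac1n\one,\quad e=e_0-J,\quad s(x)=\tfrac1n\sum_i[x]_i,\quad \Pi x=ex=x-s(x)\one,\quad h(x)=\max_i[\Pi x]_i .
\]
We call $s(x)$ the \emph{mean} and $h(x)$ the \emph{height}. The hyperplane $H=\{s=0\}$ is an algebra with unit $e$. Its group of units $H^\times$ consists of the elements whose Fourier coefficients at all nonzero frequencies are nonzero. It is open and has full measure in $H$. Inverses of elements of $H^\times$ are taken in $H$. The \emph{orbit} of a point is the set of its shifts.

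Define
\[
\Acal=\bigcap_\mu\cl_\mu\Ncal ,
\]
where $\mu$ runs over \emph{all} finite Borel measures. By Lemma~\ref{lem:closure}, $\Acal$ is closed under composition and pointwise limits. Its members are equivariant, as one sees by taking for $\mu$ the counting measure on an orbit. A mapping $\Phi$ defined only on $H$ is said to be in $\Acal$ if $\Phi\circ\Pi$ is.

\subsection{Cuts and stops}\label{sec:stop}
For $a\in H^\times$, $\lambda\ne0$ and $c\in\R$, the element $w=a+\lambda J$ has inverse $a^{-1}+J/\lambda$ in $\X$. Define
\[
\Cut(a,\lambda,c):x\mapsto w^{-1}\min(wx,c\one).
\]
This mapping is in $\Ncal$. On $x=z+s\one$ with $z\in H$, it acts by
\begin{equation}\label{eq:cut}
z\mapsto z-a^{-1}u,\qquad s\mapsto s-\frac1{n\lambda}\sum_i[u]_i,\qquad\text{where }u=\relu\big(az+(\lambda s-c)\one\big).
\end{equation}

\begin{definition}[Program]
A program is a finite list of instructions, executed in order on a state $x\in\X$. Each instruction is either a cut with $\lambda>0$, or $\Stop(a,c)$ with $a\in H^\times$ and $c\in\R$. The latter ends the run if $\max_i[a\Pi x]_i>c$, and otherwise does nothing. We write $P(x)$ for the state at the end of the run of the program $P$ from $x$.
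\end{definition}

\begin{lemma}[Conditional Stop]\label{lem:stop}
For every program $P$, we have $\Pi\circ P\in\Acal$.
\end{lemma}
\begin{proof}
We use induction on the length. The empty program gives $\Pi\in\Ncal$. Let $P'$ be $P$ without its first instruction. If that instruction is a cut, closure under composition applies. Suppose it is $\Stop(a,c)$.

All cuts of $P'$ have $\lambda>0$. Hence $P'$ fixes $z+s\one$ when $z$ lies in a given bounded set and $s$ is sufficiently negative. For $m\ge2$, $\varepsilon\in(0,1)$ and $1\le j\le m$, put
\[
c_j=c+\frac{m-j}{\sqrt m},\qquad C_j=\Cut(a,\varepsilon^{m+1-j},c_j+\sqrt\varepsilon),\qquad
\Phi_{m,\varepsilon}=\Pi\circ P'\circ C_m\circ\dots\circ C_1\in\Acal .
\]
Fix $x=z+s\one$ and let $\varepsilon\to0$. If $\max_i[az]_i\le c$, then eventually every $C_j$ fixes $x$, and $\Phi_{m,\varepsilon}(x)=\Pi P'(x)=\Pi P(x)$.

Otherwise $\Pi P(x)=z$. Let $j$ be the first index with $\max_i[az]_i>c_j$, and let $u=\relu(az-c_j\one)\ne0$. Eventually $C_1,\dots,C_{j-1}$ fix $x$. By \eqref{eq:cut}, $C_j(x)=z'+s'\one$ with
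\[
z'\to z-a^{-1}u,\qquad \varepsilon^{m+1-j}s'\to-\tfrac1n\textstyle\sum_i[u]_i<0 .
\]
For $l>j$ it follows that $\varepsilon^{m+1-l}s'\to-\infty$. So eventually the later cuts and $P'$ all fix $C_j(x)$, and $\Phi_{m,\varepsilon}(x)\to z-a^{-1}u$.

Now let $m\to\infty$. Since $c_1\to\infty$, eventually $j\ge2$, and then $|u|\le c_{j-1}-c_j=m^{-1/2}$. Thus $\Pi\circ P$ is an iterated pointwise limit of members of $\Acal$.
\end{proof}

\subsection{Encoding into a hyperplane}

\begin{proposition}[Encoder]\label{prop:enc}
Let $K\subset\X$ be compact and shift invariant, and let $\varepsilon>0$. There are $E\in\Acal$, an equivariant Borel mapping $D:H\to\X$, and an invariant Borel set $K'\subset K$ such that $K\setminus K'$ has volume less than $\varepsilon$ and
\[
E(x)\in H^\times,\qquad|D(E(x))-x|\le\varepsilon\qquad(x\in K').
\]
\end{proposition}

The idea is to compare the mean with a list of thresholds. Each threshold that is exceeded forces one digit of the height, at its own scale, to be small. The digits belonging to the other thresholds are left alone, and these are rarely all small.

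\begin{proof}
Choose $R\ge1$ with $(s(x),h(x))\in\Omega:=[-R,R]\times[0,R]$ on $K$. Let $\eta\in(0,1)$ be small. Choose $m\ge1$ with $2R^2(3/4)^m\le\eta$, and put
\[
\delta=\frac{\eta}{2m},\qquad\Lambda=\frac{n(2R+2)}{\delta}.
\]
We use only instructions with $a=e$. If at most one coordinate is clipped, then by \eqref{eq:cut} the instruction $\Cut(e,\lambda,c)$ changes the mean and height by
\begin{equation}\label{eq:planar}
(s,h)\mapsto\Big(s-\frac{t}{n\lambda},\ h-\frac{n-1}{n}t\Big),\qquad t=\max(h+\lambda s-c,0).
\end{equation}
Also, $\Stop(e,c)$ ends the run when $h>c$. In Steps 1--3 we run programs on the plane by these two rules. Neither coordinate ever increases. Step 4 returns to $\X$.

\step{Step 1. One threshold.}
Fix $\theta\ge-R-1$ and $\tau>0$. For $j\in\Z$, \emph{round $j$} is the pair of instructions
\[
\Cut\big(e,\ \tau/\delta,\ j\tau+\tau\theta/\delta\big),\qquad\Stop\big(e,(j-1)\tau\big).
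\]
Start from $(s,h)$ with $s\le R$, and execute the rounds in decreasing order of $j$, beginning at a very large $j$. We claim that the run ends, in a state $\Psi(s,h)=(s',h')$, and that the following hold.
\begin{itemize}
\item[(a)] Rounds with $j\tau\ge h+\Lambda\tau$ do nothing. The run ends in a round with $j\tau\ge h-\Lambda\tau$, and $h-\Lambda\tau\le h'\le h$.
\item[(b)] If $s\le\theta$, then $(s',h')=(s,h)$. If $s>\theta$, then $\theta\le s'\le s$.
\item[(c)] If $s\ge\theta+2\delta$, then $h'/\tau\in\Z+(0,1/n]$.
\end{itemize}

Use the coordinates $S=(s-\theta)/\delta$ and $Y=h/\tau$. Round $j$ subtracts $\big(\frac Un,\frac{(n-1)U}n\big)$ from $(S,Y)$, where $U=\max(Y+S-j,0)$, and then stops if $Y>j-1$. It does nothing if $j\ge Y+\max(S,0)+1$, which gives the first claim in (a). Whenever round $j$ begins we have $Y\le j$, since the preceding stop was passed. So no cut acts if $S\le0$, and after a cut that acts we have $S=j-Y\ge0$. Thus $Y$ decreases in total by at most $(n-1)\max(S,0)\le\Lambda$, where $S$ is the initial value. In particular the run ends, and (a) and (b) follow.

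Suppose initially $S\ge2$. The run cannot end before a cut has acted, since $Y>j-1$ implies $Y+S>j$. The first cut that acts has $U\le1$, because the preceding one did not act. It therefore leaves $S>1$. From then on, $Y+S=j$ after the cut of round $j$, so the run ends in that round exactly when $S<1$. Each later cut has $U=1$ and lowers $S$ by $1/n$. The run thus ends with $S\in[1-1/n,1)$ and $Y=j-S$, which proves (c).

\step{Step 2. Many thresholds.}
Put $\theta_k=R+1-2k\delta$ for $0\le k\le M$, where $M$ is the first index with $\theta_M<-R$. Let $\Psi_k$ be the map of Step 1 for the threshold $\theta_k$ and a scale $\tau_k$. We construct programs $P_k$ and Borel sets $\Omega=\Omega_0\supset\dots\supset\Omega_M$, with $\Omega_{k-1}\setminus\Omega_k$ of area at most $\eta/M$, such that from each $(s,h)\in\Omega_k$ the program $P_k$ ends at a stop instruction in the state $\Psi_k\circ\dots\circ\Psi_1(s,h)$. Given the earlier choices, every sufficiently small $\tau_k$ will work.

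Take $P_0=\Stop(e,-1)$. To obtain $P_k$, insert immediately before each instruction $\Stop(e,c)$ of $P_{k-1}$ the finitely many rounds for $(\theta_k,\tau_k)$ with
\[
c+\Lambda\tau_k\le j\tau_k\le R+\Lambda\tau_k,
\]
in decreasing order. Follow the run of $P_{k-1}$ from a point of $\Omega_{k-1}$. At a stop that it passes, its height is at most $c$, so the inserted rounds do nothing by (a). At the stop where it ends, its height exceeds $c$. If this height is at least $c+2\Lambda\tau_k$, then by (a) the inserted rounds carry out $\Psi_k$ and end the run. Let $\Omega_k$ be the set of points of $\Omega_{k-1}$ for which this inequality holds. It increases to $\Omega_{k-1}$ as $\tau_k\downarrow0$, which completes the construction.

We impose two more smallness conditions. First, $2\Lambda\tau_1\le\eta$ and $\Lambda\tau_{k+1}\le\tau_k/12$, so that
\begin{equation}\label{eq:tails}
\sum_{l\ge1}\Lambda\tau_l\le\eta,\qquad\sum_{l>k}\Lambda\tau_l\le\tau_k/6 .
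\end{equation}
Second, consider the periodic set $B_k=\tau_k(\Z+[-\frac16,\frac12])$, of density $2/3$. For small $\tau_k$ it occupies at most $3/4$ of the length of each of the finitely many sets $[0,R]\cap B_i\cap\dots\cap B_{k-1}$ with $1\le i\le k$, since these are finite unions of intervals. Consequently,
\begin{equation}\label{eq:rare}
[0,R]\cap B_{k-m+1}\cap\dots\cap B_k\ \text{ has length at most }(3/4)^mR\qquad(m\le k\le M).
\end{equation}

\step{Step 3. Reading off the mean.}
Say that a number $h^*$ \emph{marks} the level $l\in\{1,\dots,M\}$ if $h^*/\tau_l\in\Z+[-\frac16,\frac13]$. Let $k^*(h^*)$ be the largest unmarked level, or $0$ if there is none.

Let $(s,h)\in\Omega_M$, and let $h^*$ be its final height under $P_M$. Since $\theta_m\ge R$, there is $k$ with $m\le k<M$ and $\theta_{k+1}<s\le\theta_k$. Let $l\ge k+2$. By (b), the mean just before $\Psi_l$ is at least $\theta_{l-1}=\theta_l+2\delta$. By (c), \eqref{eq:tails} and $n\ge3$, the level $l$ is marked. Hence $k^*(h^*)\le k+1$.

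Next, $\Psi_1,\dots,\Psi_k$ fix $(s,h)$. For $l\le k$ we therefore have $0\le h-h^*\le\tau_l/6$, so the level $l$ can be marked only if $h\in B_l$. Thus $k^*(h^*)\ge k-m+1$ unless $h$ belongs to the set in \eqref{eq:rare}. Integrating over $s$, we conclude that outside a subset $\Omega'\subset\Omega$ of area at most $\eta+2R^2(3/4)^m\le2\eta$,
\begin{equation}\label{eq:read}
0\le h-h^*\le\eta,\qquad|\theta_{k^*(h^*)}-s|\le2m\delta=\eta .
\end{equation}

\step{Step 4. Return to $\X$.}
Remove from $K$ the points $x$ for which $(s(x),h(x))\in\Omega'$, or the two largest coordinates differ by at most $2\eta$, or $\Pi x$ is within distance $\eta$ of $H\setminus H^\times$. The remaining set $K'$ is invariant. The removed volume tends to zero with $\eta$. For the first condition this holds because $x\mapsto(s(x),h(x))$ is piecewise linear of rank two, so the image of Lebesgue measure on $K$ is absolutely continuous. For the other two it holds because the sets shrink to null sets.

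Let $x\in K'$. By \eqref{eq:planar} and \eqref{eq:read}, the numbers $t$ in the planar run have sum at most $\frac n{n-1}\eta<2\eta$. Clipping the largest coordinate by $t$ reduces its lead over the others by $t$. By induction along the run, no other coordinate is ever clipped. So the run of $P_M$ in $\X$ follows the planar run.

Put $E=\Pi\circ P_M$, which is in $\Acal$ by Lemma~\ref{lem:stop}. Then $\Pi x-E(x)$ is a multiple of a shift of $e$, of norm $h-h^*\le\eta$. In particular $E(x)\in H^\times$. With $D(z)=z+\theta_{k^*(h(z))}\one$, we obtain $|D(E(x))-x|\le2\eta$ from \eqref{eq:read}. It remains to take $\eta$ small.
\end{proof}

\subsection{Approximation on the hyperplane}

\begin{proposition}[Decoder]\label{prop:dec}
Let $L\subset H^\times$ be compact and shift invariant, and let $f:L\to\X$ be continuous and equivariant. For each $\varepsilon>0$ there is $\Phi\in\Acal$ with $|\Phi-f|\le\varepsilon$ on $L$.
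\end{proposition}

We will collapse $L$ to a finite set, move this set within $H$, and lift it to the target values. The first two operations use one local move. Let
\[
\Gamma=\{z\in H:[z]_0>[z]_i\text{ for all }i\ne0\}.
\]
This open convex cone contains $e$, and its $n$ shifts are disjoint. Let $b\in H^\times$, and let $Z\subset b\Gamma$ be nonempty, compact and convex. The \emph{slide} $S_{b,Z}:H\to H$ sends $z\in Z$ to $z-tb$, where $t\ge0$ is maximal with $z-tb\in Z$. It is defined by equivariance on the shifts of $Z$, and is the identity elsewhere.

\begin{lemma}\label{lem:slide}
Every slide is in $\Acal$.
\end{lemma}
\begin{proof}
We first show that for a compact, convex, invariant set $Q\subset H$ and $c\in\R$, the mapping
\[
G_{Q,c}(z)=\begin{cases}z-\Pi\relu(z-c\one),&z\in Q,\\ z,&z\in H\setminus Q,\end{cases}
\]
is in $\Acal$. We may assume $Q\neq\emptyset$. Take a dense sequence $(a_k)$ in $H^\times$, and put $c_k=\max_{z\in Q}[a_kz]_0$. Every linear functional on $H$ has the form $z\mapsto[az]_0$ with $a\in H$. By strict separation and invariance, $Q=\bigcap_k\{z:\max_i[a_kz]_i\le c_k\}$. Apply Lemma~\ref{lem:stop} to the program $\Stop(a_1,c_1),\dots,\Stop(a_m,c_m),\Cut(e,1,c)$. As $m\to\infty$, the resulting mappings converge pointwise on $H$ to $G_{Q,c}$.

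Now consider a slide. After conjugating by multiplication with $b$, we may assume $b=e$. Choose $\gamma>0$ with $[z]_0-[z]_i\ge\gamma$ for $z\in Z$ and $i\ne0$. For small $\tau>0$ and $j\in\Z$, let
\[
Z_j=\{z\in Z:j\tau\le[z]_0\le(j+2)\tau\},
\]
let $Q_j$ be the convex hull of the shifts of $Z_j$, and put $G_j=G_{Q_j,j\tau}$. All but finitely many $G_j$ are the identity. Let $\Phi_\tau\in\Acal$ apply them in decreasing order of $j$.

Suppose $z\in Q_j$ and $[z]_0>j\tau$. Write $z=(1-\alpha)z'+\alpha z''$ with $z'\in Z_j$ and $z''$ in the convex hull of the other shifts. Then $j\tau<[z]_0\le(j+2)\tau-\alpha\gamma$, so $\alpha<2\tau/\gamma$. Hence $z$ is within $O(\tau)$ of $Z$, with a constant depending only on $Z$. For small $\tau$ its other coordinates are therefore below $j\tau$, and
\begin{equation}\label{eq:Gj}
G_j(z)=z-te,\qquad t=[z]_0-j\tau\in(0,2\tau],\qquad[G_j(z)]_0=j\tau+t/n\le(j+1)\tau .
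\end{equation}
By equivariance, $G_j$ moves only points within $O(\tau)$ of a shift of $Z$. So each point outside the shifts of $Z$ is fixed by $\Phi_\tau$ for small $\tau$.

A point starting in $Z$ moves only in the direction $-e$ and stays within $O(\tau)$ of $Z$. By convexity it cannot return to $Z$ after leaving. By \eqref{eq:Gj} and downward induction on $j$, if it is still in $Z$ after $G_j$, then its coordinate $0$ is at most $(j+1)\tau$. This is impossible for very negative $j$. Its final position thus lies on its ray beyond the last point of $Z$, and within $O(\tau)$ of $Z$. As $\tau\to0$, this position converges to that last point. Hence $\Phi_\tau\to S_{e,Z}$ pointwise.
\end{proof}

\begin{lemma}[Collapsing]\label{lem:collapse}
For compact $L\subset H^\times$ and $\eta>0$, there is $\Phi:H\to H$ in $\Acal$ such that $\Phi(L)$ is finite and $|\Phi(z)-z|\le\eta$ for all $z\in H$.
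\end{lemma}
\begin{proof}
Each $z\in H^\times$ lies in $z\Gamma$, and the condition $b^{-1}z\in\Gamma$ is open in $(b,z)$. So $z$ has an open neighborhood $U$, and there is a basis $b_1,\dots,b_{n-1}\in H^\times$ of $H$, with $U\subset b_k\Gamma$ for all $k$. Cover $L$ by closed balls $U'_1,\dots,U'_m$, each contained in such a neighborhood.

For one of these balls, tile $H$ by the cells
\[
Z_q=\Big\{\sum_kt_kb_k:\ q_k\delta\le t_k\le(q_k+1)\delta\Big\},\qquad q\in\Z^{n-1}.
\]
Take $\delta$ so small that the cells meeting the ball lie in $U$ and have diameter at most $\eta/m$. For such a cell, the composition of the slides $S_{b_k,Z_q}$ over $k$ sends $Z_q$ to its vertex $\delta\sum_kq_kb_k$, and fixes everything outside the shifts of $Z_q$. Treat these cells in nondecreasing order of $\sum_kq_k$. The vertex just described lies in no later cell, and the shifts of $U$ are disjoint. So the resulting mapping moves each point by at most $\eta/m$. It sends the ball, and every point that it moves, into a finite set. The composition of these $m$ mappings is as required.
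\end{proof}

\begin{lemma}[Point Matching]\label{lem:match}
Let $z^1,\dots,z^M\in H^\times$ lie in distinct orbits, let $u^1,\dots,u^M\in H$, and let $\eta>0$. There is $\Phi:H\to H$ in $\Acal$ with $|\Phi(z^j)-u^j|<\eta$ for all $j$.
\end{lemma}
\begin{proof}
Call $a\in H^\times$ \emph{elementary} if $e-a\in H^\times$ and $a(e-a)^{-1}\in\Gamma$. This condition is open. For such $a$ and any $z\in H^\times$, put $b=z(e-a)$. The segment from $z$ to $za$ lies in $b\Gamma$, because
\[
b^{-1}(za+tb)=a(e-a)^{-1}+te\in\Gamma\qquad(0\le t\le1).
\]
So a slide sends $z$ to $za$ and fixes all points outside the shifts of this segment.

If $a\in\Gamma\cap H^\times$, then $\rho a$ is elementary for all small $\rho>0$. Moreover, every element of $H^\times$ is a product of elements of $\Gamma\cap H^\times$. Indeed, this set is a neighborhood of $e$, so its products cover the identity component. By the Fourier transform, $H^\times$ is $(\C^\times)^{(n-1)/2}$ for odd $n$ and $\R^\times\times(\C^\times)^{n/2-1}$ for even $n$. In the even case, let $[\chi]_i=(-1)^i/n$. Then $e-\frac32\chi$ lies in the second component. It lies in $\Gamma$ because its coordinate $0$ exceeds the others by at least $1-3/n>0$.

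By density we may assume $u^j\in H^\times$. It follows that for one sufficiently small $\rho>0$, each $z^j$ is joined to $\rho u^j$ by a polygonal path whose successive vertices have elementary ratios. We move the points along these paths one at a time. When $z^j$ is moved, the current orbits of the other points form a finite invariant set $V$ not containing $z^j$. For a starting point outside $V$, the endpoints whose segment meets $V$ lie on finitely many rays. Since $\dim H\ge2$, arbitrarily small successive perturbations of the vertices make the path avoid $V$, while keeping the ratios elementary. The corresponding slides fix $V$, and the orbits remain distinct. Each $z^j$ ends as close to $\rho u^j$ as we wish. Finally, multiply by $1/\rho$.
\end{proof}

\begin{lemma}[Lifting]\label{lem:lift}
Suppose that the $nM$ coordinates of $y^1,\dots,y^M\in\X$ are distinct. Then there are $\varphi\in\Ncal$ and $u^1,\dots,u^M\in H$ with $\varphi(u^j)=y^j$ for all $j$.
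\end{lemma}
\begin{proof}
By equivariance and relabeling, we may assume that each $y^j$ has its largest coordinate at index $0$, and that $[y^1]_0>\dots>[y^M]_0$. Choose $t_j>0$ successively, so large that $\hat y^j=y^j+t_je_0$ satisfies
\begin{equation}\label{eq:heights}
h(\hat y^j)>h(y^i)\ \text{ for all }i,\qquad h(\hat y^j)>h(\hat y^i)\ \text{ for }i<j .
\end{equation}
Choose $N$ with $N+s(\hat y^j)>0$ and $h(\hat y^j)-N<[y^M]_0$ for all $j$. For $\lambda<0$, put
\[
v^j=\hat y^j+t'_j(e+J/\lambda),\qquad t'_j=-\lambda n\big(N+s(\hat y^j)\big)>0 .
\]
Then $s(v^j)=-N$, and $\Pi v^j\to\Pi\hat y^j$ as $\lambda\uparrow0$. Define
\[
A_j(x)=\min(x,[y^j]_0\one),\qquad B_j=\Cut\big(e,\lambda,h(\hat y^j)+\lambda s(\hat y^j)\big).
\]
With $w=e+\lambda J$ we have $wv^j=w\hat y^j+t'_je_0$, and the level of $B_j$ is $[w\hat y^j]_0=\max_i[w\hat y^j]_i$. Thus $B_j(v^j)=\hat y^j$. Also $A_j(\hat y^j)=y^j$.

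If $|\lambda|$ is small, both mappings fix $v^i$ for $i<j$ and $y^i$ for $i>j$. For $B_j$ this follows from \eqref{eq:heights}. For $A_j$ it follows from the ordering and the choice of $N$. Hence
\[
\varphi(x)=A_1\circ B_1\circ\dots\circ A_M\circ B_M(x-N\one)
\]
sends $u^j=v^j+N\one\in H$ to $y^j$ for every $j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dec}]
Choose $\eta$ smaller than the distance from $L$ to $H\setminus H^\times$, such that $|f(z)-f(z')|\le\varepsilon/3$ whenever $|z-z'|\le2\eta$. Let $\Phi_1$ be given by Lemma~\ref{lem:collapse}. Choose $\zeta^1,\dots,\zeta^M\in L$ so that the points $z^j=\Phi_1(\zeta^j)\in H^\times$ represent the distinct orbits in $\Phi_1(L)$. Choose $y^j$ within $\varepsilon/3$ of $f(\zeta^j)$, with all coordinates distinct, and take $\varphi$ and $u^j$ from Lemma~\ref{lem:lift}. By Lemma~\ref{lem:match} and continuity of $\varphi$, there is $\Phi_2\in\Acal$ with $|\varphi(\Phi_2(z^j))-y^j|\le\varepsilon/3$.

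Put $\Phi=\varphi\circ\Phi_2\circ\Phi_1$. If $z\in L$ and $\Phi_1(z)=z^j$, then $|z-\zeta^j|\le2\eta$, so $|\Phi(z)-f(z)|\le\varepsilon$. Every point of $L$ is a shift of such a point.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}\label{sec:core}
Let $F$ be continuous and equivariant. We may assume that $\mu$ is Lebesgue measure on a cube $K=[-R,R]^n$. Given $\varepsilon>0$, take $E,D,K'$ from Proposition~\ref{prop:enc}. The measure $\mu'=E_\#(\mu|_{K'})$ is shift invariant and concentrated on $H^\times$. By Lusin's theorem, $F\circ D$ is continuous on a compact subset of $H^\times$ whose complement has $\mu'$-measure less than $\varepsilon/n$. Let $L$ be the intersection of the shifts of this subset. Proposition~\ref{prop:dec} gives $\Phi\in\Acal$ with $|\Phi-F\circ D|\le\varepsilon$ on $L$. Outside a subset of $K$ of volume less than $2\varepsilon$,
\[
|\Phi(E(x))-F(x)|\le\varepsilon+\sup_{y\in K,\ |y'-y|\le\varepsilon}|F(y')-F(y)| .
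\]
The right side tends to zero with $\varepsilon$, and $\Phi\circ E\in\Acal\subset\cl_\mu\Ncal$. \qed

\subsection{General activations and kernel size two}
From now on $\Ecal=\eqcnn_{1,\ell}+\R$. This family is closed under composition, because an output constant can be absorbed into the next bias.

A continuous mapping on an open subset of $\X$ is \emph{reachable} if, on each compact subset of its domain, it is a uniform limit of members of $\Ecal$. Reachable scalar functions are defined in the same way from compositions of the functions $t\mapsto v\sigma(wt+b)+c$. Their coordinatewise actions on $\X$ are reachable. Reachability is preserved by composition and by locally uniform limits.

We use the convergence of consistent one-step methods in the following form.
\begin{itemize}
\item[(E)] Let $V$ be a polynomial vector field. Suppose that reachable mappings satisfy $G_\eta(x)=x+\eta V(x)+o(\eta)$ as $\eta\downarrow0$, uniformly on each compact set. Then the flow of $V$ at any time $t>0$ is reachable on its domain.
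\end{itemize}
Indeed, on a compact neighborhood of the trajectories, the errors after $k$ steps satisfy $\epsilon_{k+1}\le(1+C\eta)\epsilon_k+o(\eta)$. So the $m$-th iterate of $G_{t/m}$ converges to the flow.

\begin{lemma}\label{lem:scalar}
If $\sigma$ is admissible, then affine functions and $\relu$ are reachable. If $\sigma$ is strongly admissible, then in addition:
\begin{enumerate}
\item the flows of the scalar fields $t^2$ and $-t^2$ are reachable;
\item on any compact interval, $\relu$ is a uniform limit of reachable functions that are bi-Lipschitz on that interval.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Corners.} Let $t_0$ be a corner. The functions $(\sigma(t_0+\varepsilon t)-\sigma(t_0))/\varepsilon$ converge locally uniformly as $\varepsilon\downarrow0$. After a reflection and a scaling, the limit is the function $\rho$ with $\rho(t)=t$ for $t\ge0$ and $\rho(t)=\alpha t$ for $t<0$, where $-1\le\alpha<1$. Since $\rho(t+R)-R=t$ on $[-R,R]$, affine functions are reachable.

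If $\alpha\ge0$, the iterates of $\rho$ converge to $\relu$. If $\alpha<0$, the function $t\mapsto\rho(t-R/m)$ subtracts $R/m$ on $[R/m,\infty)$ and maps $[0,R/m]$ into itself. Its $m$-th iterate at $t+R$ is therefore within $R/m$ of $\relu(t)$ for $t\ge-R$.

If the one-sided derivatives have positive product, then $0<\alpha<1$, and the iterates of $\rho$ give (2). Using $\rho(t)$ and $-\rho(-t)$, we can multiply the slope by $\alpha$ on either side of any point. This produces all increasing piecewise linear functions with slopes in $\alpha^{\Z}$, as in \cite{duan}. By alternating very flat and very steep pieces, these approximate every continuous increasing function, and (1) follows.

\emph{Negative Schwarzian.} On an interval where $\Sch\sigma<0$, the function $\sigma''$ is not identically zero. Choose $t_0$ there with $\sigma''(t_0)\ne0$. Then
\[
\sigma_\varepsilon(t):=\frac{\sigma(t_0+\varepsilon t)-\sigma(t_0)}{\varepsilon\sigma'(t_0)}=t+\alpha\varepsilon t^2+\beta\varepsilon^2t^3+o(\varepsilon^2),
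\]
with $\alpha\ne0$ and $\beta-\alpha^2=\frac16\Sch\sigma(t_0)<0$. Letting $\varepsilon\to0$ gives the affine functions. Applying (E) with both signs of $\varepsilon$ gives (1). Thus $t/(1+ct)$ is reachable on $\{1+ct>0\}$ for every $c\in\R$, and hence so is $1/t$ on $(0,\infty)$. Next,
\[
\frac{\sigma_\varepsilon(t)}{1+\alpha\varepsilon\sigma_\varepsilon(t)}=t+(\beta-\alpha^2)\varepsilon^2t^3+o(\varepsilon^2).
\]
By (E), the forward flow of $-t^3$, which consists of the functions $t/\sqrt{1+\eta^2t^2}$, is reachable. Conjugating by $1/t$ shows that
\[
f(t)=\sqrt{t^2+\eta^2}-\eta\qquad(\eta>0)
\]
is reachable on $(0,\infty)$. This is a diffeomorphism of $(0,\infty)$ with
$t-\eta\le f(t)\le\min\{t,\ t-\eta+\eta^2/(2t)\}$.
Take $\eta=R/m$, $t>-R$ and $\gamma>0$. Distinguishing whether or not the iterates from $t+R$ enter $(0,\gamma]$, we find
\[
\relu(t)\le f^{\circ m}(t+R)\le\max\Big\{\gamma,\ t+\frac{R^2}{2m\gamma}\Big\}.
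\]
The choice $\gamma=m^{-1/2}$ proves (2).
\end{proof}

In particular, for admissible $\sigma$, each mapping $x\mapsto w\ast x+b\one$ with $w$ of size at most $\ell$ is reachable: absorb it into the first layer of a coordinatewise approximation of the identity.

For $d=1$, products of kernels of size 2 give only polynomials in $T=T_1$ with real roots. The next lemma recovers the other convolutions, away from a null set, by using the nonlinearity.

\begin{lemma}\label{lem:lie}
Let $d=1$, $n\ge3$, $\ell=2$, and let $\sigma$ be strongly admissible. Every invertible convolution is reachable on the open set $\{x:\Pi x\in H^\times\}$.
\end{lemma}
\begin{proof}
Let $\gl$ be the set of real polynomial vector fields whose flows are reachable in both time directions. Applying (E) to products and commutators of short flows shows that $\gl$ is a Lie algebra. It contains $x\mapsto Tx$, by (E) applied to $x\pm\eta Tx$. It contains the coordinatewise square by Lemma~\ref{lem:scalar}.

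We compute in $\gl_\C=\gl+\sqrt{-1}\,\gl$, regarding fields as derivations. Write $[x]_i=\sum_{j\in\Z_n}\xi_j\omega^{ij}$, where $\omega$ is a primitive $n$-th root of unity, and let $\partial_j=\partial/\partial\xi_j$. The two fields above are $\sum_j\omega^j\xi_j\partial_j$ and $\sum_{j,k}\xi_j\xi_k\partial_{j+k}$.

\step{Step 1. Quadratic fields.}
The bracket with the first field multiplies $Q_{jk}=\xi_j\xi_k\partial_{j+k}$ by
\[
\omega^j+\omega^k-\omega^{j+k}=1-\zeta,\qquad\zeta=(1-\omega^j)(1-\omega^k).
\]
If $j,k\ne0$, then $\zeta\ne0$ and $\zeta/\bar\zeta=\omega^{j+k}$. So $\zeta$ determines the product and the sum of $\omega^j$ and $\omega^k$, and hence the unordered pair $\{j,k\}$. The eigencomponents of the square field belong to $\gl_\C$. They give
\[
Q_{jk}\in\gl_\C\quad(j,k\ne0),\qquad V_0:=\xi_0^2\partial_0+2\xi_0\Theta\in\gl_\C,\qquad\text{where }\Theta=\sum_{j\ne0}\xi_j\partial_j .
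\]

\step{Step 2. Fields that change only the mean.}
Let $\mathcal M$ be the set of monomials $f$ of degree at least 2 in $\xi_1,\dots,\xi_{n-1}$ with $f\partial_0\in\gl_\C$. For $f,f'\in\mathcal M$,
\[
U_f:=\tfrac12[f\partial_0,V_0]=f\big(\Theta+(1-\deg f)\xi_0\partial_0\big),\qquad
[f'\partial_0,U_f]=(1-\deg f-\deg f')ff'\partial_0 .
\]
Hence $\mathcal M$ is closed under products. It contains $q_j=\xi_j\xi_{-j}$ for $j\ne0$, since $q_j\partial_0=Q_{j,-j}$. So it contains the positive powers of
\[
\Delta=\prod_{j\ne0}q_j=\prod_{j\ne0}\xi_j^2 .
\]
Fix $k\ne0$. As $n\ge3$, we can write $k=a+b$ with $a,b\ne0$. The bracket $[Q_{-a,-b},q_k\partial_0]$ is a nonzero multiple of $\xi_k\xi_{-a}\xi_{-b}\partial_0$. Also $\Delta/(q_aq_b)$ is a possibly empty product of $q_j$'s. When $a=b$, this uses $q_a=q_{-a}$ and $a\ne-a$. Therefore, for $m\ge1$,
\[
f:=\frac{\Delta^m\xi_k}{\xi_a\xi_b}=\frac{\Delta^m}{q_aq_b}\,\xi_k\xi_{-a}\xi_{-b}\in\mathcal M .
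\]

\step{Step 3. Weighted linear fields.}
We have $[V_0,Q_{ab}]=2\xi_0Q_{ab}$. With $f$ as just defined, $\gl_\C$ therefore contains
\[
A_k:=[f\partial_0,\xi_0Q_{ab}]=fQ_{ab}-\xi_0(Q_{ab}f)\partial_0=\Delta^m\big(\xi_k\partial_k-(2m+1)\xi_0\partial_0\big).
\]
Since $\deg\Delta^m=2m(n-1)$,
\[
U_{\Delta^m}-\sum_{k\ne0}A_k=n\,\Delta^m\xi_0\partial_0 .
\]
Thus $\Delta^m\xi_k\partial_k\in\gl_\C$ for all $k\in\Z_n$ and $m\ge1$. Convolutions are diagonal in these coordinates, and $\Delta$ is real on $\X$. So the field $x\mapsto P(\Delta(x))Wx$ is in $\gl$ for every real convolution $W$ and every real polynomial $P$ with $P(0)=0$.

\step{Step 4. Removing the weight.}
The set $\{x:\Pi x\in H^\times\}$ equals $\{\Delta>0\}$ and is preserved by $\exp(tW)$. The trajectories for $0\le t\le1$ from a compact subset have a compact neighborhood on which $\Delta$ takes values in a compact interval of $(0,\infty)$. Polynomials with $P(0)=0$ approximate $1$ uniformly on that interval. By Gronwall's inequality, $\exp(W)$ is reachable on $\{\Delta>0\}$.

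Finally, every invertible real convolution has the form $\pm\exp(W)$ or $\pm T\exp(W)$. The prefactor adjusts the signs of the eigenvalues at frequency $0$ and, for even $n$, at frequency $n/2$. The remaining eigenvalues come in conjugate pairs, for which we choose conjugate logarithms.
\end{proof}

\subsection{Complete proof of Theorem~\ref{thm:eq}(1) and (2)}
It suffices to treat $\ell=(3,2,\dots,2)$ in part (1) and $\ell=\mathbf2$ in part (2). In this proof, $\mu$ denotes any finite, compactly supported, absolutely continuous measure. Theorem~\ref{thm:core} holds for all such $\mu$, by absolute continuity.

\step{Step 1. One dimension.}
Let $d=1$. We claim $\Ncal\subset\cl_\mu\Ecal$. In part (1), every convolution is a real polynomial in $T$, and so a product of real factors of degree at most 2. These have kernel size at most 3. By Lemma~\ref{lem:scalar}, all members of $\Ncal$ are reachable.

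In part (2), take a member of $\Ncal$. Replace its convolutions by nearby invertible ones, and its ReLUs by the functions of Lemma~\ref{lem:scalar}(2) on a large interval. The uniform error on the support of $\mu$ can be made arbitrarily small. Each new factor preserves absolute continuity of the measure it receives. By Lemmas~\ref{lem:scalar} and \ref{lem:lie}, each is reachable on an open set carrying that measure. Lemma~\ref{lem:closure} proves the claim.

By Theorem~\ref{thm:core}, in both cases $\cl_\mu\Ecal$ contains all continuous equivariant mappings.

\step{Step 2. Several dimensions.}
A one-dimensional network applied to every line parallel to the first axis is a member of $\Ecal$. The marginals of $\mu$ on these lines are absolutely continuous. By Step 1, the coordinatewise action of \emph{every} continuous function $\R\to\R$ therefore lies in $\cl_\mu\Ecal$.

Let $F$ be continuous and equivariant, and let $\mu$ be supported in a cube $K$ centered at $0$. Put $q(t)=\delta\lfloor t/\delta\rfloor$, so that $V=q(K)$ is finite and shift invariant. Let $T^{(\nu)}$ be the unit shift along axis $\nu$, and put
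\[
W=\prod_{\nu=1}^d\big(I+\lambda_\nu T^{(\nu)}\big)^{n_\nu-1}.
\]
This is a product of convolutions of size at most $\mathbf2$, so it is reachable. For $x\ne0$, the number $[Wx]_0$ is a nonzero polynomial in $(\lambda_1,\dots,\lambda_d)$, since its coefficients are positive multiples of the entries of $x$. Choose the $\lambda_\nu$ so that $W$ is invertible and $v\mapsto[Wv]_0$ is injective on $V$. Choose a continuous $u:\R\to\R$ with $u([Wv]_0)=[F(v)]_0$ on $V$. By equivariance, $u(Wv)=F(v)$ on $V$.

Let $q_k:\R\to\R$ be increasing bi-Lipschitz functions converging pointwise to $q$. Since $q_k$ and $W$ preserve absolute continuity, Lemma~\ref{lem:closure} gives $u\circ W\circ q_k\in\cl_\mu\Ecal$. These mappings converge on $K$ to $F\circ q$. Letting $\delta\to0$, we obtain $F\in\cl_\mu\Ecal$.

\step{Step 3. Convergence in $L^p$.}
Take $\varphi_j\in\Ecal$ converging to $F$ in Lebesgue measure on $K$, and let $B\ge\max_K|F|$. The function $c_B(t)=\min(\max(t,-B),B)$ is a composition of ReLUs and affine functions, so it is reachable. By bounded convergence, $c_B\circ\varphi_j\to F$ in $L^p(K)$. Each $c_B\circ\varphi_j$ is a uniform limit on $K$ of members of $\Ecal$. \qed

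\section{Sharpness Results}

The channel number in our theorems is the least possible. We now examine the other hypotheses, and then the lower bound asserted in \cite{lls}.

\subsection{Sharpness of the kernel size}
As in \cite{lls}, the obstruction is an additional symmetry.

\begin{proof}[Proof of part (3) of Theorems~\ref{thm:main} and \ref{thm:eq}]
Suppose $\ell_\nu=1$. Each layer then applies one and the same equivariant mapping to each slice $\{i_\nu=\mathrm{const}\}$. If $\nu=1$, let $\pi$ exchange two slices. If $\nu\ne1$, let $\pi$ shift a single slice by one step along the first axis. In both cases $\pi$ is a coordinate permutation that commutes with all layers and is not a shift. Hence $G\circ\pi=G$ for all $G\in\cnn_{r,\ell}+\R$.

Take a closed ball $U$ around a tensor with distinct entries, so small that $\pi(U)$ misses all shifts of $U$. There is a continuous invariant $F$ equal to $1$ on $U$ and to $0$ on $\pi(U)$. Then
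\[
\|F-G\|_{L^p(U)}+\|F-G\|_{L^p(\pi(U))}=\|1-G\|_{L^p(U)}+\|G\|_{L^p(U)}\ge\operatorname{vol}(U)^{1/p}.
\]
So the invariant UAP fails. The equivariant UAP fails as well, since it would imply the invariant one.
\end{proof}

\subsection{Sharpness of the input size and the norm}
The second part below is an instance of the topological obstruction for narrow networks found by Johnson \cite{johnson}.

\begin{proposition}
Let $\sigma$ be nondecreasing, and let $\ell$ be arbitrary.
\begin{enumerate}
\item For $d=1$ and $n_1=2$, the family $\eqcnn_{1,\ell}+\R$ does not have the shift equivariant UAP.
\item Every $G\in\cnn_{1,\ell}+\R$ satisfies $\max_{|x|\le1}\big|G(x)-|x|\big|\ge\frac12$. So $L^p$ cannot be replaced by the uniform norm.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Each layer maps each of the half-planes $\{\pm([x]_0-[x]_1)\ge0\}$ into one of them. Thus $[\varphi]_0-[\varphi]_1$ does not change sign on $\{[x]_0>[x]_1\}$ for any network $\varphi$. For the equivariant mapping $F(x)=([x]_0+[x]_1)x$, this difference takes both signs there on open sets.

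(2) Perturb the network so that its kernels are invertible and its outer weights are nonzero, and replace $\sigma(t)$ by $\sigma(t)+\varepsilon t$. Every layer is then an open mapping, and $g$ is open by \eqref{eq:pool}. So the perturbed function attains its minimum over the unit ball on the boundary. In the limit, $G(0)\ge\min_{|x|=1}G(x)$, which gives the bound.
\end{proof}

\subsection{On the channel number requirement of \cite{lls}}\label{sec:gap}
Theorems 2.1(3) and 2.2(3) of \cite{lls} state that $\cnn_{1,\infty}+\R$ and $\eqcnn_{1,\infty}+\R$, with ReLU and unrestricted kernels, are not universal. The argument in Section 4.2 of that paper starts from the claim that the gradient of a one-channel network takes, almost everywhere, at most one nonzero value. This fails already at depth one. With summation pooling, the function
\[
G(x)=\sum_i\relu([x]_i)
\]
is such a network, and every tensor with entries in $\{0,1\}$ is its gradient on an open orthant. Theorems~\ref{thm:main}(1) and \ref{thm:eq}(1) show that the argument cannot be repaired.

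\section{Conclusion}

We have shown that a deep fully convolutional network needs neither residual connections nor a second channel to approximate shift invariant functions and shift equivariant mappings in $L^p$. For strongly admissible activations, universality holds exactly when the kernel size is at least 2 along every axis. For ReLU, it holds once the kernel size is also at least 3 along one axis.

Two questions remain. The first is whether one ReLU channel is universal with kernel size $\mathbf2$. Our proof for that size uses the flows of $\pm t^2$, which scalar ReLU networks of width one cannot approximate. The second concerns depth. Our encoder uses many widely separated scales, and we have obtained no useful bound on its size. It would be interesting to know how much depth a second channel saves.

\begin{thebibliography}{99}

\bibitem{cai} Y.~Cai. Achieve the minimum width of neural networks for universal approximation. In \emph{ICLR}, 2023. arXiv:2209.11395.

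\bibitem{ct} Y.~Cai and X.-C.~Tai. Universal approximation by neural flows with separation structure. arXiv:2612.39034, 2026.

\bibitem{clt} C.~Cuchiero, M.~Larsson, and J.~Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. \emph{SIAM J. Math. Data Sci.}, 2:901--919, 2020.

\bibitem{duan} Y.~Duan, L.~Li, G.~Ji, and Y.~Cai. Vanilla feedforward neural networks as a discretization of dynamical systems. arXiv:2209.10909, 2022.

\bibitem{hk} G.~Hwang and M.~Kang. Universal approximation property of fully convolutional neural networks with zero padding. arXiv:2211.09983, 2022.

\bibitem{johnson} J.~Johnson. Deep, skinny neural networks are not universal approximators. In \emph{ICLR}, 2019. arXiv:1810.00393.

\bibitem{kmp} N.~Kim, C.~Min, and S.~Park. Minimum width for universal approximation using ReLU networks on compact domain. In \emph{ICLR}, 2024. arXiv:2309.10402.

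\bibitem{lls-jems} Q.~Li, T.~Lin, and Z.~Shen. Deep learning via dynamical systems: an approximation perspective. \emph{J. Eur. Math. Soc.}, 25:1671--1709, 2023.

\bibitem{lls-inv} Q.~Li, T.~Lin, and Z.~Shen. Deep neural network approximation of invariant functions through dynamical systems. arXiv:2208.08707, 2022.

\bibitem{lls} Q.~Li, T.~Lin, and Z.~Shen. On the universal approximation property of deep fully convolutional neural networks. arXiv:2211.14047, 2022. Statements and numbering refer to the arXiv version.

\bibitem{long} J.~Long, E.~Shelhamer, and T.~Darrell. Fully convolutional networks for semantic segmentation. In \emph{CVPR}, 2015.

\bibitem{milnor} J.~Milnor. Fubini foiled: Katok's paradoxical example in measure theory. \emph{Math. Intelligencer}, 19(2):30--32, 1997.

\bibitem{park} S.~Park, C.~Yun, J.~Lee, and J.~Shin. Minimum width for universal approximation. In \emph{ICLR}, 2021. arXiv:2006.08859.

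\bibitem{pv} P.~Petersen and F.~Voigtlaender. Equivalence of approximation by convolutional neural networks and fully-connected networks. arXiv:1809.00973, 2018.

\bibitem{shin} J.~Shin, N.~Kim, G.~Hwang, and S.~Park. Minimum width for universal approximation using squashable activation functions. arXiv:2504.07371, 2025.

\bibitem{stier} J.~Stier. Trading width for depth: exact and approximate serialization of shallow neural networks into deep narrow networks, with an extension to convolutional architectures. arXiv:2612.05557, 2026.

\bibitem{yarotsky} D.~Yarotsky. Universal approximations of invariant maps by neural networks. arXiv:1804.10306, 2018.

\bibitem{zhou} D.-X.~Zhou. Universality of deep convolutional neural networks. \emph{Appl. Comput. Harmon. Anal.}, 48:787--794, 2020.

\end{thebibliography}
\end{document}
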